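\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algorithmic}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\xd}{\boldsymbol{x}^{\Diamond}}
\newcommand{\sd}{\sigma^{\Diamond}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Certified Global Nash Equilibrium in Non-convex Potential Games: Lower Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{\begin{abstract}
Canonical duality can certify a global Nash equilibrium (NE) of a non-convex game whose payoffs are convex functions of quadratic maps. We ask how much the promise of such a certificate helps in finding the equilibrium. We study potential games with normalized data. The convex function is a black box with first-order, conjugate and proximal oracles, and the quadratic map has a first-order oracle. For every fixed number of players, we first construct games with a unique global NE that is certified for each player, and even for each proper coalition. Any randomized algorithm needs exponentially many queries in the dimension to reach constant accuracy on these games, even if projections onto the dual feasible sets are free. We then suppose that the certificate holds for all players jointly with a small margin $\kappa_x$, and that the convex function is $1/\kappa_\sigma$-smooth, where $\kappa_x\le\kappa_\sigma\le1$. If the projections are not supplied, finding a $\kappa_x/16$-approximate NE takes $\Omega(\kappa_x^{-3/2}\kappa_\sigma^{-1})$ queries in the worst case, already for two players. A single projection can cost just as much. For a fixed number of players, a restarted conditional gradient algorithm matches this bound up to logarithmic factors and converges linearly.
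\end{abstract}}

\maketitle

\section{Introduction}

\IEEEPARstart{L}{earning} and estimation tasks are often shared among agents, each of which controls one block of the variables. Game theory describes a satisfactory outcome as a Nash equilibrium (NE). When the payoffs are non-convex, stationarity does not guarantee such an outcome, and one needs a reason why no distant deviation is profitable.

Chen et al.\ \cite{chen} give such a reason for payoffs of the form
\[
J(\bx)=\Psi(\Lambda(\bx)),
\]
where $\Lambda$ is quadratic and $\Psi$ is a convex canonical function \cite{gao}. At a stationary profile $\xd$, take $\sd=\nabla\Psi(\Lambda(\xd))$. If the quadratic function $\sigma^{\Diamond T}\Lambda$ is $\kappa_x$-strongly convex in each player's own variable, then $\xd$ is a global NE. We call $\sd$ a \emph{certificate}. They seek it by a primal-dual iteration, each step of which projects onto the set of dual variables with this convexity property. They state the rates $\mathcal O(1/t)$ and $\mathcal O(1/\sqrt t)$ in the iteration count $t$, and suggest acceleration as future work.

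Two questions decide how far this approach can go. The first is whether a certificate for each player makes the equilibrium easy to find. The second concerns the projection. The dual feasible set is defined by a matrix inequality, so an iteration count may hide most of the work. One would like to know the complexity when only function and gradient evaluations are available.

We answer both questions for potential games in an oracle model. The main tool is a canonical function whose primal, conjugate and proximal oracles all agree with those of a known radial function outside one narrow cone. The equilibrium is determined inside that cone. We then design games in which no algorithm can reach the cone quickly. Our contributions are as follows.
\begin{itemize}
\item \textbf{Player-wise certificates.} For a fixed number of players with actions in $\R^n$, constant accuracy can require $e^{\Omega(n)}$ queries. The global NE is unique and certified for every proper coalition, all constants are independent of $n$, and all dual projections are free (Theorem~\ref{t1}).
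\item \textbf{Joint certificates.} Suppose that the certificate holds for the coalition of all players, that $\Psi$ is $1/\kappa_\sigma$-smooth, and that $\kappa_x\le\kappa_\sigma\le1$ with $\kappa_x$ small. Without a projection oracle, $\Omega(\kappa_x^{-3/2}\kappa_\sigma^{-1})$ queries can be necessary to find a $\kappa_x/16$-approximate NE, or to compute one projection (Theorem~\ref{t2}).
\item \textbf{Matching algorithm.} Under a joint certificate and for a fixed number of players, this many queries suffice up to logarithmic factors. Further accuracy is obtained at an accelerated linear rate (Theorem~\ref{t3}).
\end{itemize}

Section~\ref{related} reviews earlier work, and Section~\ref{prelim} defines the games and the oracle. Section~\ref{constr} develops the two devices used in the lower bounds of Section~\ref{lower}. Section~\ref{algo} gives the algorithm. Section~\ref{disc} discusses consequences and limitations, and Section~\ref{concl} concludes. Full proofs are in the Supplementary Materials.

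\section{Related Work}\label{related}

\textbf{Canonical duality in games.} The player-wise certificate is from \cite{chen}. The analysis of potential games there uses convexity in the whole profile, and the joint dual set appears explicitly in the later work \cite{xu} on sensor localization. We treat both versions.

\textbf{Query lower bounds for equilibria.} Exponential lower bounds are known for fixed points \cite{hpv} and, at inverse-polynomial accuracy, for min-max optimization \cite{bcch}. Those problems have no potential and no promised certificate. Hiding a minimizer from an oracle is a classical idea in global optimization \cite{ny}, and players who copy one another are a familiar device \cite{mt}. We use both ideas. The additional difficulty is to hide the solution from the conjugate oracle while keeping a strict certificate.

\textbf{Exact semidefinite relaxations.} A joint certificate gives the semidefinite relaxation a rank-one, strictly complementary solution. Under such a gap condition, Garber \cite{garber} proves linear convergence of the conditional gradient method after a burn-in phase. He also gives a variant for a known gap that takes $\mathcal O(\mathrm{gap}^{-1}\log(1/\varepsilon))$ eigenvector computations. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk} first construct a certificate and then solve a strongly convex problem. These are upper bounds. We know of no earlier matching lower bound on the cost of reaching the certificate. Our algorithm combines known ingredients: Lanczos-based conditional gradient steps \cite{hazan}, shrinking domains \cite{lan}, and a convex reformulation of the trust-region problem \cite{hk}.

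\textbf{Matrix-vector lower bounds.} Finding $m$ extreme eigenvectors takes $\Omega(m/\sqrt{\mathrm{gap}})$ products \cite{sear}. The adaptive analysis of Wishart matrices is due to Braverman et al.\ \cite{bhsw}, and overlap bounds for the kernel of a rectangular Wishart matrix appear in \cite{zhang,wu}. Our Lemma~\ref{l4} is a variant of those bounds. They concern algorithms that must output a large subspace. For a single vector they give only the order $\kappa_x^{-1/2}$, while convex-concave lower bounds give the order $(\kappa_x\kappa_\sigma)^{-1/2}$ \cite{zhz}. The new point in Theorem~\ref{t2} is that a certified problem whose answer is one vector can still force an algorithm to explore a subspace of dimension about $1/(\kappa_x\kappa_\sigma)$.

\section{Preliminaries on Certified Games}\label{prelim}

The players are indexed by $\mathcal I=\{1,\dots,N\}$, with $N\ge2$. Player $i$ chooses $x_i$ in a nonempty compact convex subset $\Omega_i$ of the unit ball of $\R^n$. Write $\bx=(x_1,\dots,x_N)$ and $\bO=\prod_i\Omega_i$. All players minimize the potential $J=\Psi\circ\Lambda$, where
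\[
\Lambda(\bx)=\Lambda(0)+D\bx+Q(\bx,\bx)\in\R^q,
\]
$D$ is linear, and $Q$ is symmetric and bilinear. Vector norms are Euclidean. We fix the scale of the data as follows.

\begin{assumption}\label{a1}
We have $\|\Lambda(0)\|\le1$, $\|D\|\le2$, and $\|Q(h,h')\|\le2\|h\|\|h'\|$. The function $\Psi:\R^q\to\R$ is convex and differentiable. Its gradient is a $1/\kappa_\sigma$-Lipschitz bijection of $\R^q$, and $\|\nabla\Psi\|\le2$ on the ball $\Theta_0=\{\|\xi\|\le7N\}$.
\end{assumption}
In particular, $\Lambda(\bO)\subseteq\Theta_0$.

\begin{mydef}[approximate NE]
A profile $\bx\in\bO$ is an $\varepsilon$-NE if $J(\bx)\le J(x_i',\bx_{-i})+\varepsilon$ for all $i\in\mathcal I$ and $x_i'\in\Omega_i$. A $0$-NE is a global NE.
\end{mydef}

The complementary function is $\Gamma(\bx,\sigma)=\sigma^T\Lambda(\bx)-\Psi^*(\sigma)$. Its Hessian $P(\sigma)$ in $\bx$ satisfies $h^TP(\sigma)h=2\sigma^TQ(h,h)$. For a nonempty coalition $C\subseteq\mathcal I$, let $P_C(\sigma)$ be the corresponding principal block, and put
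\[
\mathscr E_C^+=\{\sigma\in\R^q: P_C(\sigma)\succeq\kappa_xI\}.
\]

\begin{mydef}[certificate]
Let $\xd\in\bO$ and $\sd=\nabla\Psi(\Lambda(\xd))$, and suppose that $\nabla_{\bx}\Gamma(\xd,\sd)^T(\bx-\xd)\ge0$ on $\bO$. The profile $\xd$ is \emph{certified for} $C$ if $\sd\in\mathscr E_C^+$. It is \emph{jointly certified} if this holds for $C=\mathcal I$.
\end{mydef}

If $\xd$ is certified for $C$ and $\bx\in\bO$ differs from it only on $C$, then
\begin{equation}\label{growth}
\begin{aligned}
J(\bx)-J(\xd)&\ge\sigma^{\Diamond T}\big(\Lambda(\bx)-\Lambda(\xd)\big)\\
&\ge\tfrac{\kappa_x}{2}\|\bx-\xd\|^2 .
\end{aligned}
\end{equation}
Certification for every singleton is the existence condition of \cite[Theorem 1]{chen}.

\begin{mydef}[query]
A query consists of $\bx\in\R^{Nn}$, $\xi,\sigma\in\R^q$, $\lambda\ge0$ and $r\in(0,\infty]$. The answer contains $\Lambda(\bx)$ and its full Jacobian at $\bx$, the values and gradients of $\Psi$ at $\xi$ and of $\Psi^*$ at $\sigma$, and
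\begin{equation}\label{prox}
\operatorname*{argmin}_{\|\xi'\|\le r}\Big\{\Psi(\xi')+\tfrac\lambda2\|\xi'\|^2-\sigma^T\xi'\Big\}.
\end{equation}
\end{mydef}

Formula (\ref{prox}) includes the conjugate operator of \cite[Algorithm 1]{chen} on a centered ball, and it yields the proximal maps of $\Psi$ and $\Psi^*$. An algorithm knows $\bO$, $\kappa_x$ and $\kappa_\sigma$, and the profiles it returns lie in $\bO$. It may be adaptive and randomized, and computation between queries is free.

\section{Construction of Hard Games}\label{constr}

Both lower bounds use the same two steps.

\noindent\textbf{Step 1: A canonical function with a hidden gradient}

We want $\nabla\Psi$ to take a prescribed value at a prescribed point without revealing either of them elsewhere. Let $e$ be the first coordinate vector of $\R^q$. Take $a,p\in\R^q$ and $\nu,\beta,R>0$, and put
\begin{equation}\label{wtau}
w=a-\nu p,\qquad \tau=w^Tp-\beta\|w\|^2 .
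\end{equation}
Let $B=\{\|\zeta\|\le R\}$ and $K=\{\zeta\in B:w^T\zeta\le\tau\}$. Define $\Psi$ through its conjugate,
\begin{equation}\label{psi}
\Psi^*(e+\zeta)=\frac\nu2\|\zeta\|^2+\frac1{2\beta}\dist(\zeta,K)^2 .
\end{equation}
Define $\Psi_0$ in the same way with $B$ in place of $K$. It does not depend on $a$ or $p$. Call a vector $\zeta$ \emph{blind} if $w^T\zeta\le(\tau/R)\|\zeta\|$.

\begin{lemma}\label{l1}
Suppose that $\|p\|\le R$ and $\tau>0$.
\begin{enumerate}
\item[(i)] $\nabla\Psi$ is a $1/\nu$-Lipschitz bijection, and $\|\nabla\Psi(\xi)-e\|\le R+\beta\|\xi\|$.
\item[(ii)] $\nabla\Psi(a)=e+p$.
\item[(iii)] If $\xi$ and $\sigma-e$ are blind, the query has the same answer for $\Psi$ and $\Psi_0$.
\end{enumerate}
\end{lemma}

Fix the random seed of an algorithm that makes $T$ queries. Its \emph{reference run} is the run with $\Psi_0$ in place of $\Psi$, stopped after $T$ queries and given an arbitrary output if necessary. We call the $2T$ vectors $\xi$ and $\sigma-e$ of that run its \emph{test vectors}. By (iii) and induction, the true run equals the reference run whenever all test vectors are blind.

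\noindent\textbf{Step 2: Imitating players}

Next we turn a hidden minimizer into the only equilibrium of a game. Let every $\Omega_i$ be the unit ball. For a quadratic map $\Lambda_1:\R^n\to\R^q$ and $\gamma>0$, put
\begin{equation}\label{imit}
\Lambda(\bx)=\Lambda_1(x_1)+\rho\sum_{j\ge2}\|x_1-x_j\|^2\,e,\quad \rho=\frac{\gamma}{8N}.
\end{equation}

\begin{lemma}\label{l2}
Suppose that Assumption~\ref{a1} holds and that $\|\nabla\Psi-e\|\le2/3$ on $\Theta_0$. Suppose also that, for a unit vector $u$, the function $g=\Psi\circ\Lambda_1$ satisfies
\begin{equation}\label{qg}
g(x)\ge g(u)+\gamma\|x-u\|^2\quad\text{for }\|x\|\le1 .
\end{equation}
Then $(u,\dots,u)$ is the only global NE, and every $\varepsilon$-NE satisfies $\|x_1-u\|^2\le24N\varepsilon/\gamma$.
\end{lemma}

\section{Lower Bounds for Seeking Global NE}\label{lower}

\subsection{Player-wise Certificates}

\begin{mythm}\label{t1}
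Let $N\ge2$, $n\ge1$, $\kappa_\sigma=1$ and $\kappa_x=1/(512N^2)$. There is a distribution over games satisfying Assumption~\ref{a1}, all with the same map $\Lambda$ and with $q=n+2$, that has the following properties.
\begin{enumerate}
\item[(i)] Each game has exactly one global NE $\xd$. It is certified for every coalition $C\ne\mathcal I$.
\item[(ii)] Any algorithm that knows $\Lambda$ and makes $T$ queries returns a $1/(3200N)$-NE, or a profile at distance less than $1/2$ from $\xd$, with probability at most
\[
(2T+1)\exp(-2^{-19}n/N^2).
\]
\end{enumerate}
\end{mythm}

We sketch the proof. Take $\Lambda_1(x)=(0,\|x\|^2-1,x)$ and a random unit vector $u$. Step 1 makes $g$ small near $u$ and leaves a slightly negative curvature in $\sigma^{\Diamond T}\Lambda_1$. If any one player is held fixed, the imitation term outweighs this curvature. The term is nevertheless too weak to keep player 1 from moving to $u$. A test vector is blind unless it has a fixed positive correlation with $u$, which is exponentially unlikely.

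\begin{remark}
The sets $\mathscr E_C^+$ depend only on $\Lambda$, so projections onto them are free in Theorem~\ref{t1}. For fixed $N$ the order of the exponent is optimal, because minimizing $J$ over a net of $e^{\mathcal O(n)}$ points gives an NE of any fixed accuracy.
\end{remark}

\subsection{Joint Certificates}

Theorem~\ref{t1} leaves only the coalition of all players. In that case the complexity is polynomial, and the next result determines its exponents.

\begin{mythm}\label{t2}
There are absolute constants $c_0,c>0$ such that the following holds whenever $0<\kappa_x\le\min\{c_0,\kappa_\sigma\}$ and $\kappa_\sigma\le1$. There is a distribution over two-player games satisfying Assumption~\ref{a1}, with $n=\Theta(\kappa_x^{-3/2}\kappa_\sigma^{-1})$ and $q=\Theta(n^2)$, in which each game has exactly one global NE $\xd$, and $\xd$ is jointly certified. Any algorithm that makes at most
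\[
c\,\kappa_x^{-3/2}\kappa_\sigma^{-1}
\]
queries succeeds with probability at most $1/10$ at each of these tasks:
\begin{enumerate}
\item[(i)] returning a $\kappa_x/16$-NE, or a profile at distance less than $1/2$ from $\xd$;
\item[(ii)] returning $\sigma\in\mathscr E_C^+$ with $\|\sigma-e\|\le2\dist(e,\mathscr E_C^+)$, where $C=\{1\}$ or $C=\mathcal I$.
\end{enumerate}
\end{mythm}

The idea is as follows. We place in $\Lambda_1$ a Wishart matrix $L$ with spectral gap of order $\kappa_x$ and a kernel of dimension $m\asymp1/(\kappa_x\kappa_\sigma)$. The equilibrium action $u$ is a random unit vector in that kernel. Since $u$ is only one of $m$ equivalent directions, a test vector stays blind until its matrix component correlates with the projector onto the whole kernel. Reaching such a correlation takes $\Omega(m/\sqrt{\kappa_x})$ products with $L$. The same projector, scaled by a multiple of $\kappa_x$, is the matrix component of the certificate.

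\section{Discrete Algorithm}\label{algo}

\subsection{Algorithm Design}

Algorithm~\ref{alg} keeps a ball that contains $\xd$. It applies conditional gradient steps to the semidefinite relaxation on that ball and then halves the radius. Once the ball is small, $J$ itself is strongly convex there. The algorithm evaluates only $\Lambda$, $\nabla_{\bx}(\sigma^T\Lambda)$ and $\nabla\Psi$, and it never projects onto a dual set.

\begin{algorithm}[htb]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\kappa_x/32$, $M=\lceil2^{13}N/(\kappa_x\kappa_\sigma)\rceil$, $\bc=0$, $r=\sqrt N$.
\WHILE{$r>\kappa_x\kappa_\sigma/(96\sqrt N)$}
\STATE Set $\xi=\Lambda(\bc)$ and $\bar\bx=\bc$.
\FOR{$t=0,\dots,M-1$}
\STATE Set $\sigma=\nabla\Psi(\xi)$ and $A=P(\sigma)/2$.
\STATE By the Lanczos method, find a unit vector $v$ with $v^TAv\le\lambda_{\min}(A)+\eta$.
\STATE Set $\omega=\max\{0,\eta-v^TAv\}$ and\\ $f(\bx)=\sigma^T\Lambda(\bx)-\omega(r^2-\|\bx-\bc\|^2)$.
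\STATE Find $\bx$ that minimizes $f$ within $\eta r^2$ over\\ $\mathcal D=\{\bx\in\bO:\|\bx-\bc\|\le r\}$.
\STATE Set $h=(r^2-\|\bx-\bc\|^2)^{1/2}v$ if $\omega>0$, and $h=0$ otherwise.
\STATE With $\alpha_t=2/(t+2)$, update\\ $\xi\leftarrow(1-\alpha_t)\xi+\alpha_t(\Lambda(\bx)+Q(h,h))$,\\ $\bar\bx\leftarrow(1-\alpha_t)\bar\bx+\alpha_t\bx$.
\ENDFOR
\STATE Set $\bc\leftarrow\bar\bx$ and $r\leftarrow r/2$.
\ENDWHILE
\STATE Minimize $J$ over $\{\bx\in\bO:\|\bx-\bc\|\le r\}$ by the restarted accelerated gradient method.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate}

\begin{mythm}\label{t3}
Let Assumption~\ref{a1} hold with $\kappa_x,\kappa_\sigma\le1$, and let $\xd$ be jointly certified. For $\delta\in(0,1/2]$, with probability at least $2/3$, Algorithm~\ref{alg} returns a profile within distance $\delta$ of $\xd$ after
\[
\mathcal O\Big(\frac{N}{\kappa_x^{3/2}\kappa_\sigma}\log\frac{N}{\kappa_x\kappa_\sigma}\log\frac{Nn}{\kappa_x\kappa_\sigma}+\sqrt{\frac{N}{\kappa_x\kappa_\sigma}}\log\frac1\delta\Big)
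\]
queries. This profile is a $12\sqrt N\delta$-NE.
\end{mythm}

The proof rests on the fact that (\ref{growth}) extends to the relaxed points $\Lambda(\bx)+Q(h,h)$ and to their averages. An error of order $\kappa_xr^2$ in the relaxation therefore halves the radius. This takes $M$ steps, each with about $\kappa_x^{-1/2}$ queries.

\section{Discussions}\label{disc}

First, Theorem~\ref{t1} separates verifying an equilibrium from finding it. The sufficient condition in \cite[Theorem 1]{chen} is valid, and our equilibrium satisfies it. The convergence proofs there also use monotonicity of the pseudo-gradient. They derive it by applying convexity in $x_i$ to two profiles that differ in $\bx_{-i}$ as well. Theorem~\ref{t1} shows that no other argument or algorithm in our oracle model can fill this gap: nonempty player-wise dual sets do not imply a dimension-free rate toward the certified equilibrium. A certificate for any $N-1$ of the players does not imply one either.

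Second, under a joint certificate, Theorems~\ref{t2} and~\ref{t3} give the complexity $\kappa_x^{-3/2}\kappa_\sigma^{-1}$ up to logarithmic factors, for two players and in the parameter range of Theorem~\ref{t2}. When $\kappa_x=\kappa_\sigma=\kappa$, this is $\kappa^{-5/2}$. It exceeds the $\kappa^{-2}$ dependence of the iteration bound in \cite[Theorem 4]{chen}, and task (ii) shows where the extra work lies. Likewise, by (\ref{growth}), the gap $\Gamma(\hat\bx,\sd)-\Gamma(\xd,\hat\sigma)$ studied in \cite[Theorem 5]{chen} is at least $\kappa/8$ whenever $\|\hat\bx-\xd\|\ge1/2$. Choosing $\kappa=(c/T)^{2/5}$ shows that after $T$ queries this gap can still be of order $T^{-2/5}$, in the worst case over $\kappa$.

Lastly, we note the limits of the results. Both lower bounds hide information in $\Psi$, so they do not cover one fixed explicit loss such as least squares. Theorem~\ref{t2} uses many quadratic measures, and it does not apply when the structure of $\Lambda$ makes the dual projection cheap.

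\section{Conclusions and Future Directions}\label{concl}

We have determined how a canonical duality certificate affects the query complexity of potential games with a black-box canonical function. Certificates for all proper coalitions leave the problem exponentially hard. A joint certificate makes it polynomial, with exponents that are tight when dual projections must be computed from queries. It remains open whether a known quadratic $\Psi$ allows smaller exponents, and which logarithmic factors in Theorem~\ref{t3} are necessary.

\begin{thebibliography}{99}
\bibitem{chen} G. Chen, G. Xu, F. He, Y. Hong, L. Rutkowski, and D. Tao, ``Global Nash equilibrium in non-convex multi-player game: Theory and algorithms,'' arXiv:2301.08015, 2023.
\bibitem{gao} D. Y. Gao, V. Latorre, and N. Ruan, Eds., \emph{Canonical Duality Theory}. Springer, 2017.
\bibitem{xu} G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, ``Non-convex potential games for finding global solutions to sensor network localization,'' arXiv:2311.03326, 2023.
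\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, vol. 5, 1989.
\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{mt} A. McLennan and R. Tourky, ``Imitation games and computation,'' \emph{Games Econ. Behav.}, vol. 70, 2010.
\bibitem{garber} D. Garber, ``Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity,'' arXiv:1912.01467, 2019.
\bibitem{wk} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, ``Accelerated first-order methods for a class of semidefinite programs,'' arXiv:2206.00224, 2022.
\bibitem{hazan} E. Hazan, ``Sparse approximate solutions to semidefinite programs,'' in \emph{LATIN}, 2008.
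\bibitem{lan} G. Lan, \emph{First-order and Stochastic Optimization Methods for Machine Learning}. Springer, 2020.
\bibitem{hk} N. Ho-Nguyen and F. K{\i}l{\i}n\c{c}-Karzan, ``A second-order cone based approach for solving the trust-region subproblem and its variants,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{sear} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' arXiv:1804.01221, 2018.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{COLT}, 2020.
\bibitem{zhang} H. Zhang et al., ``Matrix-vector complexity of low-rank approximation,'' arXiv:2609.35840, 2026.
\bibitem{wu} W. Wu et al., ``Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension,'' arXiv:2610.22208, 2026.
\bibitem{zhz} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, vol. 194, 2022.
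\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, 1997.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 13, 1992.
\end{thebibliography}

\clearpage
\onecolumn
\begin{center}\huge Supplementary Materials\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theequation{s.\arabic{equation}}

\noindent Throughout, $\Pi_X$ is the Euclidean projection onto a closed convex set $X$. In the lower bounds we fix the random seed of the algorithm, since a bound that holds for every seed also holds on average.

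\section{Proof of Lemma \ref{l1}}

(i) The function $\Psi^*$ is $\nu$-strongly convex and has the Lipschitz gradient
\[
\nabla\Psi^*(e+\zeta)=\nu\zeta+(\zeta-\Pi_K\zeta)/\beta .
\]
Hence $\Psi$ is strongly convex and differentiable, and $\nabla\Psi=(\nabla\Psi^*)^{-1}$ is a $1/\nu$-Lipschitz bijection. If $\nabla\Psi(\xi)=e+\zeta$, then $\|\Pi_K\zeta\|\le R$ gives $\xi^T\zeta\ge\|\zeta\|(\|\zeta\|-R)/\beta$. Therefore $\|\zeta\|\le R+\beta\|\xi\|$.

(ii) Put $p'=p-\beta w$. Then $w^Tp'=\tau$, so $p'$ is the projection of $p$ onto the half-space $\{w^T\zeta\le\tau\}$. This half-space contains $0$, so $\|p'\|\le\|p\|\le R$. Thus $p'=\Pi_Kp$, and $\nabla\Psi^*(e+p)=\nu p+w=a$.

(iii) Let $\zeta$ be blind and $t\ge0$. The point $\Pi_B(t\zeta)$ is a nonnegative multiple of $\zeta$ with norm at most $R$, so it lies in $K$ and equals $\Pi_K(t\zeta)$. Hence $\Psi^*$ and $\Psi_0^*$ have the same values and gradients on the ray $e+\R_+\zeta$. Their common gradient maps this ray onto $\R_+\zeta$. By conjugacy, $\Psi$ and $\Psi_0$ have the same values and gradients on $\R_+\zeta$.

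It remains to treat (\ref{prox}) with $\sigma=e+\zeta$. Since $\Psi_0(\xi')-e^T\xi'$ depends only on $\|\xi'\|$, the minimizer for $\Psi_0$ lies on $\R_+\zeta$. The two gradients agree there, so this point also satisfies the optimality condition for $\Psi$. Both minimizers are unique. \hfill$\square$

\section{Proof of Lemma \ref{l2}}

Two profiles with the same first action have $\Lambda$-values in $\Theta_0$ that differ by a multiple of $e$. The slope of $\Psi$ along the segment between them lies in $[1/3,2]$. Hence $J(\bx)\ge g(x_1)\ge g(u)$, and $(u,\dots,u)$ minimizes $J$.

Let $\bx$ be an $\varepsilon$-NE. Player $j\ge2$ can move to $x_1$, so $\rho\|x_1-x_j\|^2\le3\varepsilon$. Player 1 can move to $u$. With $d=\|x_1-u\|$, this gives
\[
\varepsilon\ge g(x_1)-g(u)-2\rho\sum_{j\ge2}\|u-x_j\|^2
\ge\gamma d^2-4\rho\sum_{j\ge2}\big(d^2+\|x_1-x_j\|^2\big)
\ge\frac\gamma2d^2-12(N-1)\varepsilon .
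\]
Thus $d^2\le24N\varepsilon/\gamma$. For $\varepsilon=0$, all actions equal $u$. \hfill$\square$

\section{Proof of Theorem \ref{t1}}

\textbf{The game.} Let $u$ be uniform on the unit sphere of $\R^n$. Take $\gamma=1/32$, so that $\rho=1/(256N)$, and put $s=\rho/2\le2^{-10}$. Use (\ref{psi}) and (\ref{imit}) with
\[
\Lambda_1(x)=(0,\|x\|^2-1,x),\quad a=\Lambda_1(u)=(0,0,u),\quad p=(0,-s,2su),\quad \nu=1,\quad R=\tfrac12,\quad \beta=\tfrac s2 .
\]
Then $w=(0,s,(1-2s)u)$, $\|w\|\le1$, $\|p\|\le R$, and $\tau\ge2s-5s^2-s/2\ge s$. By Lemma~\ref{l1}(i), $\|\nabla\Psi-e\|\le1/2+7N\beta\le2/3$ on $\Theta_0$. Also $\|\Lambda(0)\|=\|D\|=1$, and $Q$ has norm at most $(1+\rho^2N^2)^{1/2}\le2$. So Assumption~\ref{a1} holds.

\textbf{The certificate.} Put $\xd=(u,\dots,u)$. By Lemma~\ref{l1}(ii), $\sd=e+p$, and therefore
\[
\sigma^{\Diamond T}\Lambda(\bx)=2s\sum_{i\ge2}\|x_1-x_i\|^2-s\|x_1-u\|^2+2s .
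\]
The gradient of this function vanishes at $\xd$. Consider its quadratic part at a vector $h$ with one zero block. If $h_1=0$, it equals $2s\|h\|^2$. If $h_j=0$ for some $j\ge2$, it equals
\[
s\|h_1\|^2+2s\sum_{i\ne1,j}\|h_1-h_i\|^2\ge\frac{s}{2N}\|h\|^2,
\]
where we used $\|h_i\|^2\le2\|h_1\|^2+2\|h_1-h_i\|^2$. Thus $P_C(\sd)\succeq(s/N)I=\kappa_xI$ for every $C\ne\mathcal I$.

\textbf{Growth.} We verify (\ref{qg}). Let $\|x\|\le1$ and $d=\|x-u\|$, and write $x=\alpha u+y$ with $y\perp u$.

Suppose first that $\alpha<0$, and put $\xi=\Lambda_1(x)$. Then $w^T\xi\le0$ and $3/4\le\|\xi\|^2\le1$, so $\xi/2\in K$. Fenchel's inequality at $e+\xi/2$ gives $g(x)\ge\frac38\|\xi\|^2\ge9/32$. On the other hand, $g(u)=\sigma^{\Diamond T}a-\Psi^*(\sd)\le2s$. Since $d^2\le4$, (\ref{qg}) follows.

Suppose now that $\alpha\ge0$. Put $\Delta=\Lambda_1(x)-a=(0,\|x\|^2-1,x-u)$. Then $\|\Delta\|\le2$ and $\|\Delta\|\le\sqrt5\,d$. We have
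\[
1-\alpha\le1-\alpha^2\le(1-\|x\|^2)+\|y\|,
\qquad\text{so}\qquad
d^2=(1-\alpha)^2+\|y\|^2\le3\big((1-\|x\|^2)^2+\|y\|^2\big).
\]
Hence the component of $\Delta$ orthogonal to $a$ has norm at least $d/\sqrt3$. The sine of the angle between $a$ and $w$ is at most $2s$. So the component $\Delta_\perp$ of $\Delta$ orthogonal to $w$ satisfies
\[
\|\Delta_\perp\|\ge d/\sqrt3-2\sqrt5\,sd\ge d/2 .
\]
The point $\Pi_Kp+\Delta_\perp/5$ has norm at most $\sqrt5s+2/5\le R$, and its inner product with $w$ is $\tau$. It therefore lies in $K$, which gives $\dist(p+\Delta_\perp/5,K)\le\dist(p,K)$ and
\[
\Psi^*(\sd+\Delta_\perp/5)\le\Psi^*(\sd)+p^T\Delta_\perp/5+\|\Delta_\perp\|^2/50 .
\]
Apply Fenchel's inequality at $\sd+\Delta_\perp/5$. Since $(a-p)^T\Delta_\perp=0$ and $\sigma^{\Diamond T}\Delta=-sd^2$, we obtain
\[
g(x)\ge g(u)-sd^2+\Big(\frac15-\frac1{50}\Big)\|\Delta_\perp\|^2\ge g(u)+(0.045-s)d^2\ge g(u)+\frac{d^2}{32}.
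\]
Lemma~\ref{l2} now gives part (i). It also shows that every successful output in part (ii) has $\|x_1-u\|<1/2$, and hence $u^Tx_1>1/2$.

\textbf{Queries.} Neither $\Lambda$ nor $\Psi_0$ depends on $u$, so the reference run is independent of $u$. Since $\tau/R\ge2s$, a test vector $\zeta=(\zeta_0,\zeta_1,b)$ is blind whenever $u^Tb\le s\|b\|$. We use the cap bound $\Pr(u^Tb>t\|b\|)\le e^{-nt^2/2}$ for $0\le t\le1$ \cite{ball}. Each test vector fails to be blind with probability at most $e^{-ns^2/2}$. The reference output has $u^Tx_1>1/2$ with probability at most $e^{-n/8}$. A union bound and $s^2/2=2^{-19}/N^2$ finish the proof. \hfill$\square$

\section{Random subspaces and Wishart matrices}

\begin{lemma}\label{l3}
Let $v$ be uniform on the unit sphere of $\R^d$. If $S$ is symmetric with $\|S\|_F\le1$, and $\|b\|\le1$, then
\[
\mathbb E\,(v^TSv-\tr S/d)^4\le60/d^4,\qquad \mathbb E\,(b^Tv)^4\le3/d^2 .
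\]
\end{lemma}
\textbf{Proof.} Let $S_0$ be the traceless part of $S$. Write $v=z/\|z\|$ with $z$ standard Gaussian, so that $\|z\|$ and $v$ are independent. We have
\[
\mathbb E(z^TS_0z)^4=48\tr S_0^4+12(\tr S_0^2)^2\le60,\qquad \mathbb E(b^Tz)^4\le3 .
\]
Divide these by $\mathbb E\|z\|^8\ge d^4$ and $\mathbb E\|z\|^4\ge d^2$, respectively. \hfill$\square$

\begin{lemma}\label{l4}
Let $n$ be sufficiently large and $1\le m\le10^{-4}n$. Let $G$ be an $n\times(n-m)$ standard Gaussian matrix, $W=GG^T$, and $U=\Pi_{\ker W}$. A deterministic algorithm makes $T\le10^{-6}n$ adaptive products with $W$ and then outputs at most $n$ symmetric matrices. With probability at least $0.98$, every output $S$ satisfies
\begin{equation}\label{corr}
\tr(US)\le\frac{\sqrt m}{24}\|S\|_F .
\end{equation}
\end{lemma}
\textbf{Proof.} We may assume that the queries $v_1,\dots,v_T$ are orthonormal. Let $V_t$ be the span of the first $t$ of them.

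We first recall the Schur complement argument of \cite{bhsw}. There are matrices $0\preceq W_t\preceq W$ with two properties. The first $t$ answers determine $W-W_t$. Given these answers, $W_t$ is distributed as $G_tG_t^T$, where $G_t$ has $n-m-t$ independent standard Gaussian columns in $V_t^\perp$.

Indeed, start with $W_0=W$. For $v=v_{t+1}$, put $z=G_t^Tv$ and $G'=(I-vv^T)G_t$, which are conditionally independent. The new answer is equivalent to $W_tv=\|z\|^2v+G'z$. Define
\[
W_{t+1}=W_t-\frac{W_tvv^TW_t}{v^TW_tv}=G'\Big(I-\frac{zz^T}{\|z\|^2}\Big)G'^T .
\]
Given $z$, the matrix $G'(I-zz^T/\|z\|^2)$ is independent of $G'z$, and $W_{t+1}$ has the claimed law, which does not depend on $z$. This completes the induction.

Let $E_t=V_t^\perp\cap\ker W_t$. Given the first $t$ answers, $E_t$ is a uniformly random $m$-dimensional subspace of $V_t^\perp$. Since $\ker W\subseteq\ker W_t=V_t\oplus E_t$, we have
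\begin{equation}\label{dom}
0\preceq\Pi_{V_t^\perp}U\Pi_{V_t^\perp}\preceq\Pi_{E_t}.
\end{equation}
In particular, $\mathbb E\,v_{t+1}^TUv_{t+1}\le m/(n-t)$. Put $d=n-T$, $V=V_T$ and $\mu=\tr(\Pi_VU)$. Then $\mathbb E\mu\le Tm/d$. By Markov's inequality, $\sqrt{2\mu}\le\sqrt m/72$ except with probability $2\cdot72^2T/d<0.011$.

Take an output with $\|S\|_F=1$, and let $S_+$ be the positive part of $\Pi_{V^\perp}S\Pi_{V^\perp}$. The identity
\[
U-\Pi_{V^\perp}U\Pi_{V^\perp}=\Pi_VU+\Pi_{V^\perp}U\Pi_V
\]
has two orthogonal terms on the right, each with squared Frobenius norm at most $\mu$. Together with (\ref{dom}), this gives
\[
\tr(US)\le\sqrt{2\mu}+\tr(S_+\Pi_{E_T}).
\]
Given all the answers, the last term has mean $(m/d)\tr S_+\le m/\sqrt d\le\sqrt m/72$. It is a sum of $m$ terms $v^TS_+v$, each with $v$ uniform on the unit sphere of $V^\perp$. By Lemma~\ref{l3} and the triangle inequality in $L^4$, its fourth central moment is at most $60m^4/d^4$. It therefore exceeds its mean by $\sqrt m/72$ with probability $\mathcal O(m^2/d^4)$. The union bound over $n$ outputs costs $\mathcal O(1/n)$. Adding the three bounds $\sqrt m/72$ gives (\ref{corr}). \hfill$\square$

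\section{Proof of Theorem \ref{t2}}

\textbf{Parameters.} Put
\[
k=16\kappa_x,\quad \nu=2304\kappa_\sigma,\quad \theta=\sqrt{k\nu},\quad R=\sqrt{k/\nu},\quad \beta=\frac k8,\quad
m=\Big\lfloor\frac1{32\theta^2}\Big\rfloor,\quad n=\Big\lfloor\frac m{24\sqrt k}\Big\rfloor .
\]
Then $R\le1/12$, $\theta R=k$ and $\nu R=\theta$. As $\kappa_x\to0$, uniformly in $\kappa_\sigma\in[\kappa_x,1]$, we have $\theta\to0$, $m=\Omega(1/k)$, $m/n\to0$ and $n/m^2\to0$. All $o(1)$ terms below refer to this limit, and $c_0$ is taken small enough. In particular,
\begin{equation}\label{mtheta}
\frac1{6\sqrt m}\le\theta\le\frac1{\sqrt{32m}},\qquad n=\Theta(\kappa_x^{-3/2}\kappa_\sigma^{-1}).
\end{equation}

Let $G$ and $U$ be as in Lemma~\ref{l4}, and let $L=GG^T/(9n)$. By \cite[Theorem II.13]{ds}, all singular values of $G$ lie in
\[
\big[\sqrt n-\sqrt{n-m}-t,\ \sqrt n+\sqrt{n-m}+t\big]
\]
except with probability $2e^{-t^2/2}$. Take $t=m/(4\sqrt n)$ and use $\sqrt n-\sqrt{n-m}\ge m/(2\sqrt n)$. With probability $1-o(1)$,
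\begin{equation}\label{spec}
\text{every nonzero eigenvalue of $L$ lies in }\Big[\frac{m^2}{144n^2},1\Big]\subseteq[4k,1].
\end{equation}
Given $L$, let $u$ be uniform on the unit sphere of $\ker L$. The hard distribution is the law of the following game, conditioned on (\ref{spec}).

\textbf{The game.} Identify $\R^q$ with $\R\times\mathbb S^n\times\R^n$, where the space $\mathbb S^n$ of symmetric matrices carries the Frobenius inner product. Use (\ref{psi}) and (\ref{imit}) with $N=2$, $\gamma=k$, $\rho=k/16$, and
\[
\Lambda_1(x)=\big(x^TLx-3k\|x\|^2,\ xx^T,\ 4\theta x\big),\qquad a=\Lambda_1(u)=(-3k,uu^T,4\theta u),\qquad p=\big(0,\ 4kU,\ -\tfrac R2u\big).
\]
Then $\|p\|^2=16k^2m+R^2/4\le3R^2/4$ and $a^Tp=2k$. Moreover,
\[
w=\big(-3k,\ uu^T-4\theta^2U,\ \tfrac92\theta u\big),\qquad \|w\|^2\le9k^2+1+21\theta^2\le2 .
\]
It follows that $\tau\ge2k-\frac34k-\frac14k=k$. Thus Lemma~\ref{l1} applies, and $\tau/R\ge\theta$.

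Assume (\ref{spec}). On $\Theta_0$ we have $\|\nabla\Psi-e\|\le R+14\beta\le2/3$. Also $\nu\ge\kappa_\sigma$, $\Lambda(0)=0$ and $\|D\|=4\theta\le2$. The first two components of $Q$ have norms at most $1+4k$ and $1$, and the third is zero. So Assumption~\ref{a1} holds.

\textbf{The certificate.} Put $\xd=(u,u)$, so that $\sd=e+p$. The matrix $A=L-3kI+4kU$ satisfies $A\succeq kI$ by (\ref{spec}), and $Au=ku$. Hence
\[
\sigma^{\Diamond T}\Lambda(\bx)=(x_1-u)^TA(x_1-u)+\frac k{16}\|x_1-x_2\|^2-k .
\]
The gradient vanishes at $\xd$. Since $\|h\|^2\le3\|h_1\|^2+2\|h_1-h_2\|^2$, the quadratic part is at least $k\|h\|^2/32$. Therefore $P(\sd)\succeq\kappa_xI$, and $\xd$ is jointly certified.

Setting $x_2=x_1$ in this identity and using convexity of $\Psi$ gives (\ref{qg}) with $\gamma=k$. By Lemma~\ref{l2}, the global NE is unique, and a $\kappa_x/16$-NE satisfies $\|x_1-u\|^2\le48/256<1/4$. Every successful output in task (i) thus has $u^Tx_1>1/2$.

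\textbf{Queries.} Let $T\le10^{-6}n$. For now we do not condition on (\ref{spec}). In the reference run, each answer can be computed from the single product $Lx_1$. Given $L$, this run is independent of $u$.

Normalize each nonzero test vector to $\zeta=(\zeta_0,S,b)$ with $\|\zeta\|=1$. Then
\begin{equation}\label{four}
w^T\zeta=-3k\zeta_0+\Big(u^TSu-\frac{\tr(US)}m\Big)+\Big(\frac1m-4\theta^2\Big)\tr(US)+\frac92\theta\,u^Tb .
\end{equation}
We bound each of the four terms by $\theta/4$. Note that $\theta/4\ge1/(24\sqrt m)$ by (\ref{mtheta}).
\begin{itemize}
\item The first term is at most $3k=3\theta R\le\theta/4$.
\item Condition on $L$ and apply Lemma~\ref{l3} in $\ker L$. The second term exceeds $1/(24\sqrt m)$ with probability $\mathcal O(1/m^2)$.
\item The coefficient in the third term lies in $[0,1/m]$. By Lemma~\ref{l4}, with probability at least $0.98$ this term is at most $1/(24\sqrt m)$ for all test vectors at once.
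\item The fourth term exceeds $\theta/4$ only if $u^Tb>1/18$. By Lemma~\ref{l3}, this has probability $\mathcal O(1/m^2)$.
\end{itemize}
There are at most $2T$ test vectors, and $T/m^2=o(1)$. Thus, except with probability $0.02+o(1)$, all of them are blind and the true run equals the reference run. By Lemma~\ref{l3}, the reference output has $u^Tx_1>1/2$ with probability at most $48/m^2$. After conditioning on (\ref{spec}), the success probability in task (i) is at most $0.02+o(1)\le1/10$.

\textbf{The projection.} Let $\sigma=(\sigma_0,S,b)$ solve task (ii). Since $\sd\in\mathscr E_C^+$, we have $\|\sigma-e\|\le2R$. Hence $\sigma_0\ge5/6$ and $\|S\|_F\le2k/\theta\le12k\sqrt m$. For either choice of $C$, the first diagonal block of $P(\sigma)$ is positive definite:
\[
\sigma_0\big(L-3kI+\tfrac k{16}I\big)+S\succ0 .
\]
Taking the trace against $U$ gives $\tr(US)\ge2km$. So $S\ne0$ and $\tr(US)\ge\frac{\sqrt m}6\|S\|_F$, which violates (\ref{corr}). Include the matrix component of the reference output among the matrices in Lemma~\ref{l4}. The same probability bound then holds for task (ii). \hfill$\square$

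\section{Proof of Theorem \ref{t3}}

We use two published results.
\begin{itemize}
\item For a positive definite $d\times d$ matrix, $j$ Lanczos steps from a uniformly random unit vector give a Rayleigh quotient within relative error $\epsilon$ of the largest eigenvalue, except with probability $1.648\sqrt d\,e^{-(2j-1)\sqrt\epsilon}$ \cite[Theorem 4.2]{kw}.
\item Let a function be convex with $\ell$-Lipschitz gradient on a compact convex set. The accelerated gradient method evaluates gradients only in that set. After $j$ steps, its error is $\mathcal O(\ell d_0^2/j^2)$, where $d_0$ is the initial distance to a minimizer \cite[Section 3.3]{lan}.
\end{itemize}
For $\|\bx\|\le\sqrt N$, the Jacobian of $\Lambda$ has norm at most $2+4\sqrt N\le6\sqrt N$.

\textbf{One step.} Suppose that $\|\xd-\bc\|\le r$, which holds initially. Call $\hat\xi=\Lambda(\bx)+Q(h,h)$ an \emph{atom} if $\bx\in\bO$ and $\|\bx-\bc\|^2+\|h\|^2\le r^2$. Every atom has norm at most $1+2\sqrt N+4N\le7N$, and
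\[
\|\hat\xi-\Lambda(\bc)\|\le6\sqrt Nr+2r^2\le8\sqrt Nr .
\]
So all iterates $\xi$ lie in $\Theta_0$, which gives $\|\sigma\|\le2$ and $\|A\|\le4$.

A product with $A$ is half the difference of two gradients of $\sigma^T\Lambda$. Also $Q(h,h)=\frac12(\Lambda(h)+\Lambda(-h))-\Lambda(0)$. Both cost $\mathcal O(1)$ queries. Apply the Lanczos bound to $5I-A$. With $\mathcal O(\kappa_x^{-1/2}\log\frac{Nn}{\kappa_x\kappa_\sigma})$ queries per step, line 6 succeeds in all steps simultaneously with probability at least $2/3$. We work on this event.

Now $A+\omega I\succeq0$, so $f$ is convex with an $\mathcal O(1)$-Lipschitz gradient. Line 8 therefore costs $\mathcal O(\kappa_x^{-1/2})$ queries. If $\omega>0$, the chosen atom satisfies $\sigma^T\hat\xi=f(\bx)+\eta(r^2-\|\bx-\bc\|^2)$. If $\omega=0$, it satisfies $\sigma^T\hat\xi=f(\bx)$. Since $\xd\in\mathcal D$ and $f(\xd)\le\sigma^T\Lambda(\xd)$, in both cases
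\begin{equation}\label{lmo}
\sigma^T\hat\xi\le\sigma^T\Lambda(\xd)+2\eta r^2 .
\end{equation}

\textbf{One stage.} Let $\xi_t$ be the iterate after $t$ steps. Put $\phi_t=\Psi(\xi_t)-J(\xd)-2\eta r^2$ and $H=256Nr^2/\kappa_\sigma$. Smoothness, convexity and (\ref{lmo}) give
\[
\phi_{t+1}\le(1-\alpha_t)\phi_t+\alpha_t^2H/2 .
\]
Since $\alpha_0=1$, induction yields $\phi_t\le2H/(t+2)$ for $t\ge1$. By the choice of $M$ and $\eta$,
\[
\Psi(\xi_M)-J(\xd)\le\kappa_xr^2/8 .
\]
The vector $\xi_M$ is a convex combination of the atoms, and $\bar\bx$ is the same combination of their profiles. The joint certificate gives $\sigma^{\Diamond T}Q(h,h)\ge0$. Applying the second inequality of (\ref{growth}) to each profile and then Jensen's inequality, we obtain
\[
\Psi(\xi_M)-J(\xd)\ge\sigma^{\Diamond T}\big(\xi_M-\Lambda(\xd)\big)\ge\frac{\kappa_x}2\|\bar\bx-\xd\|^2 .
\]
Hence $\|\bar\bx-\xd\|\le r/2$, and the invariant is preserved. There are $\mathcal O(\log\frac N{\kappa_x\kappa_\sigma})$ stages. This accounts for the first term of the bound.

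\textbf{The final phase.} Now $r\le\kappa_x\kappa_\sigma/(96\sqrt N)$. For $\bx$ in the final set, $\sigma=\nabla\Psi(\Lambda(\bx))$ satisfies
\[
\|\sigma-\sd\|\le12\sqrt Nr/\kappa_\sigma\le\kappa_x/8 .
\]
Since $\|P(\sigma-\sd)\|\le4\|\sigma-\sd\|$, we get $P(\sigma)\succeq\frac{\kappa_x}2I$. For any $\bx'$ in the set, convexity of $\Psi$ then gives
\[
J(\bx')\ge J(\bx)+\sigma^T\big(\Lambda(\bx')-\Lambda(\bx)\big)\ge J(\bx)+\nabla J(\bx)^T(\bx'-\bx)+\frac{\kappa_x}4\|\bx'-\bx\|^2 .
\]
Thus $J$ is $\kappa_x/2$-strongly convex there, and its gradient is Lipschitz with constant $36N/\kappa_\sigma+8$. Each block of $\mathcal O(\sqrt{N/(\kappa_x\kappa_\sigma)})$ accelerated steps therefore halves the distance to $\xd$. This accounts for the second term.

Finally, $J$ is $12\sqrt N$-Lipschitz on $\bO$, and $\xd$ minimizes it. At a profile within distance $\delta$ of $\xd$, no deviation can gain more than $12\sqrt N\delta$. \hfill$\square$

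\end{document}
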